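# Tensor Methods for Overcomplete Additive Index Models under Unknown Non-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor methods estimate the indices of an additive index model by correlating the response with a score function of the covariates, so they require a known covariate density. We remove this requirement for designs that satisfy a Poincaré inequality and have a higher-order score with bounded covariance. The indices must be sufficiently incoherent, but their number $k$ may be any fixed power of the dimension $d$. The unknown links must be smooth, with an average derivative of suitable order bounded away from zero. Our estimator runs in polynomial time, needs no initialization, and is consistent at a polynomial sample size $n$. Links with kinks are allowed if the covariate is a Poincaré vector plus unobserved Gaussian noise of constant variance. For smoother links and scores with polynomially bounded fourth moments, the total squared error is $O(\sigma^2kd/n)$ at noise level $\sigma$, once $n$ exceeds a large polynomial. In contrast, the score itself cannot be consistently estimated from polynomially many samples.

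## 1 Introduction

Data pooled from many sources are rarely Gaussian, and their distribution is rarely known. Balasubramanian, Fan and Yang (2018), henceforth BFY, showed that two other effects of pooling, discordance and heterogeneity, both lead to the additive index model
$$
\mathbb E(Y\mid X)=f(X)=\sum_{j=1}^k g_j(\langle\beta_j,X\rangle),\qquad X\in\mathbb R^d. \tag{1}
$$
The links $g_j$ are unknown, and the model is overcomplete when $k>d$. For Gaussian $X$, BFY estimate the indices $\beta_j$ by decomposing a moment tensor.

They point out two routes to other designs. One requires the density of $X$, and the other imposes stringent structure on the indices. They leave open how to avoid both, which is the problem we address.

Two natural approaches run into obstacles. Estimating the score is impossible at polynomial sample sizes (Proposition 3.6). Replacing the links by polynomials leaves an error in each of the $k$ terms, and making that error vanish requires a growing degree and hence superpolynomial time.

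We keep the degree fixed and iterate. Given current estimates $v_j$, we regress $Y$ on polynomials of fixed degree together with flexible functions of each $\langle v_j,X\rangle$. We average a higher derivative of the fit and decompose the resulting tensor. The polynomials now have to approximate only the differences $g_j(\langle\beta_j,x\rangle)-g_j(\langle v_j,x\rangle)$. An iterated Poincaré inequality shows that the $k$ approximation errors add in squares, up to a low-degree polynomial that the regression absorbs. As a result, each round halves the error, starting from no estimate at all.

**Contributions:** We assume a Poincaré inequality, a score with bounded covariance, incoherent indices, and regular links with nondegenerate average derivatives (§3). Under these conditions we recover all indices in polynomial time, for polynomially large $k$, without knowing the design or the links (Theorem 3.4). With more smoothness and moments, we reach the parametric rate with no residual bias (Theorem 3.5). The proofs rest on a dimension-free approximation bound (Lemma A.2) and on a tensor decomposition whose error is linear in the Frobenius norm of an arbitrary perturbation (Lemma A.4).

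**Notations:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the matrix operator norm, and $\|F\|_{L^p}=(\mathbb E\|F(X)\|^p)^{1/p}$. Let $\operatorname{dist}(u,v)=\min(\|u-v\|,\|u+v\|)$.

For a finite list $v$ of unit vectors, consider partial matchings between $v$ and $\{\beta_j\}$. A matched pair costs $\operatorname{dist}(v_i,\beta_j)^2$, and an unmatched vector on either side costs one. We write $\Delta(v)^2$ for the smallest total cost. If $\Delta(v)<1$, then $v$ has exactly $k$ elements and, after relabeling, $\Delta(v)^2=\sum_j\operatorname{dist}(v_j,\beta_j)^2$.

We define the estimator in §2 and state the results in §3. Related work and limitations are discussed in §4 and §5. Proofs are in Appendix A.

## 2 Model Definition and Estimation

**Definition 2.1 (Additive Index Model).** We observe $n$ independent copies of $(X,Y)$ satisfying (1), where $d\ge2$, $\|\beta_j\|=1$, and $\operatorname{Var}(Y\mid X)\le\sigma^2$ for some $\sigma\ge1$.

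Both models of BFY have the form (1), with links of order one, after the response is multiplied by $k$. An average of $k$ single index responses with independent noises of bounded variance has $\sigma^2=O(k)$. A balanced mixture of $k$ bounded single index responses has $\sigma^2=O(k^2)$.

**Definition 2.2 (Score Tensor).** A square-integrable function $S_\ell:\mathbb R^d\to(\mathbb R^d)^{\otimes\ell}$ is the $\ell$-th score of $X$ if
$$
\mathbb E[\nabla^\ell F(X)]=\mathbb E[F(X)S_\ell(X)]
$$
for every $F\in C^\ell$ whose derivatives up to order $\ell$ grow at most polynomially.

For smooth links, this gives
$$
T:=\mathbb E[YS_\ell(X)]=\sum_{j=1}^k\gamma_j\beta_j^{\otimes\ell},\qquad
\gamma_j=\frac{d^\ell}{dt^\ell}\,\mathbb E\,g_j(\langle\beta_j,X\rangle+t)\Big|_{t=0}. \tag{2}
$$
If $X$ has an independent additive component $N(0,\tau^2I)$, Gaussian integration by parts gives (2) for all continuous links of polynomial growth. The score enters only our analysis.

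Fix integers $m\ge1$ and $\ell\ge3m$, and set
$$
\alpha=\frac{2^{-\ell-8}}{\ell+3},\qquad s=\frac2\alpha,\qquad M=\lceil n^{2\alpha}\rceil,\qquad Q=M^{\ell+3},\qquad N=\lceil\log_2n\rceil .
$$
The estimator also uses constants $D,\Gamma,\rho$. These depend only on $\ell$ and on the constant $K$ of §3.

### 2.1 Estimation via Regression

Fix a smooth $\phi\ge0$, supported in $[-1,1]$, with $\sum_{t\in\mathbb Z}\phi(y-t)=1$. For a list $v$, let $\Phi_v(x)$ be the vector consisting of all monomials in $x$ of degree at most $D$ and all functions
$$
\phi(M\langle v_i,x\rangle-t),\qquad t\in\mathbb Z,\quad |t|\le M\log^2n. \tag{3}
$$
Given a batch of observations with empirical mean $\mathbb P_n$, the *regression step* computes
$$
\hat\theta\in\arg\min_{\|\theta\|\le Q}\mathbb P_n(Y-\theta^\top\Phi_v(X))^2,\qquad
\hat T=\mathbb P_n\nabla^\ell(\hat\theta^\top\Phi_v). \tag{4}
$$

### 2.2 Tensor Decomposition Steps

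**Global step.** In early rounds, the error in $\hat T$ can erase some components and create false ones. We then use Algorithm 1, which views $\hat T$ as an array of size $d^m\times d^m\times d^{\ell-2m}$.

**Algorithm 1 (Global Decomposition).**

1. Let $W$ be the Frobenius projection of $\hat T$ onto the arrays that are symmetric in the first two modes and whose three flattenings have operator norm at most $\Gamma$.
2. Let $\Psi(b)$ be the unit vector in the direction of $W(\cdot,b,W(b,b,\cdot))$. Repeat the following $n$ times. Draw a standard Gaussian vector $z$, take a top singular vector of $W(\cdot,\cdot,z)$, and apply $\Psi$ to it $N$ times. Discard the run if $\Psi$ is undefined.
3. For each resulting $b$, write $W(b,b,\cdot)=\lambda w$ with $\lambda\ge0$ and $\|w\|=1$. Keep $b$ if $\lambda\ge1/(2K)$, $\|\Psi(b)-b\|\le1/n$, and
$$
\|W(b,\cdot,\cdot)-\lambda b\otimes w\|\le\rho,\qquad \|W(\cdot,\cdot,w)-\lambda b\otimes b\|\le\rho. \tag{5}
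$$
4. Select a maximal family of kept vectors with pairwise $|\langle b,b'\rangle|\le1/2$. Reshape each as a $d\times d^{m-1}$ matrix and take its top left singular vector.
5. Project the resulting tuple onto
$$
\mathcal B=\big\{(v_i):\ \big\|(\langle v_i,v_{i'}\rangle^{2m})_{i,i'}\big\|_{\rm op}\le2\big\}.
$$
Discard vectors of norm below $1/2$, normalize the others, and return them.

We prove in §A.4 that $\mathcal B$ is convex. The last step prevents the errors of different estimates from lining up in one direction.

**Local step.** Once $\Delta(v)$ is small, we use alternating least squares. Let $V$ have columns $v_j^{\otimes(\ell-1)}$ and flatten $\hat T$ to a $d^{\ell-1}\times d$ matrix. The new list consists of the normalized rows of $V^+\hat T$, where $V^+$ is the pseudoinverse.

**Algorithm 2 (Estimator).**

1. Split the first half of the data into $2N$ equal batches. Start with the empty list.
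2. For $N$ rounds, apply (4) to a fresh batch and replace the list by the output of Algorithm 1.
3. For $N$ more rounds, apply (4) to a fresh batch and take one local step. Call the result $\tilde\beta$.
4. Let $\Phi$ consist of the functions (3) for $\tilde\beta$, multiplied by all monomials of degree below $s$. On the second half of the data, minimize $\mathbb P_n(Y-\theta^\top\Phi)^2+\mu\|\theta\|^2$ with $\mu=1/(nQ^4)$, and set $\hat T=\mathbb P_n\nabla^\ell(\hat\theta^\top\Phi)$. Starting from $\tilde\beta$, take $N$ local steps on this tensor. Call the result $\hat\beta$.

The algorithm does not need to know $k$ or $\sigma$.

## 3 Main Results

Fix $K\ge1$. The constants $A$, $C$ and $\kappa$ below depend only on $K$ and $\ell$.

**Assumption 3.1 (Design).** We have $\mathbb EX=0$, and the following hold.

1. *Poincaré inequality.* $\operatorname{Var}F(X)\le K\|\nabla F\|_{L^2}^2$ for all $F\in C^1$.
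2. *Score covariance.* $S_\ell$ exists, and $\mathbb E\langle S_\ell(X),U\rangle^2\le K\|U\|^2$ for every tensor $U$.

Here are two families of examples.

- **Smoothed designs.** Let $X=Z+\tau G$, where $G\sim N(0,I)$ is unobserved and independent of $Z$, $\tau$ is a positive constant, and $Z$ is centered with bounded Poincaré constant. For instance, $Z$ may be strongly log-concave, uniform on a cube, or an $O(1)$-Lipschitz image of a Gaussian vector. Poincaré constants add under convolution. Also $S_t=\tau^{-t}\mathbb E[\mathrm{He}_t(G)\mid X]$, where $\mathrm{He}_t$ is the Hermite tensor, so Jensen's inequality bounds the moments of the score.
- **Independent coordinates.** Suppose the coordinates are centered, with bounded Poincaré constants and smooth positive densities $p_a$. Suppose also that $p_a^{(t)}/p_a$ has bounded fourth moment for $t\le\ell$. The Poincaré inequality tensorizes. Entries of $S_\ell$ that involve different sets of coordinates are uncorrelated, which gives the covariance bound.

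The assumption is also preserved, up to the value of $K$, by linear maps with bounded norm and bounded inverse.

**Assumption 3.2 (Links).** We have $|\gamma_j|\ge1/K$ for all $j$, and one of the following holds.

- **(a)** Each $g_j\in C^{\ell+2}$, with $|g_j^{(t)}(y)|\le K(1+|y|)^K$ for $0\le t\le\ell+2$.
- **(b)** $X=Z+\tau G$ as above, where $1/K\le\tau\le K$ and $Z$ has Poincaré constant at most $K$. Each $g_j$ is locally Lipschitz. The quantities $|g_j(y)|$, $|g_j'(y)|$ and the total variation of $g_j'$ on $[-|y|,|y|]$ are at most $K(1+|y|)^K$.

The condition on $\gamma_j$ is the analogue of the regularity assumption of BFY, with arbitrary signs. Case (b) allows ReLU links with biases.

**Assumption 3.3 (Incoherence).** The coherence $\psi=\max_{i\ne j}|\langle\beta_i,\beta_j\rangle|$ satisfies $k\psi^m\le\kappa$, for a sufficiently small constant $\kappa>0$.

When $\psi=O(d^{-1/2})$, as in BFY, this allows every $k=o(d^{m/2})$. The indices are deterministic and may have large coordinates.

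**Theorem 3.4 (Global Recovery).** *Suppose that Assumptions 3.1–3.3 hold and $n\ge(d\sigma)^A$. Then Algorithm 2 runs in time polynomial in $n$. With probability at least $1-n^{-\alpha}$, the list $\tilde\beta$ has exactly $k$ elements and, after relabeling,*
$$
\sum_{j=1}^k\operatorname{dist}(\tilde\beta_j,\beta_j)^2\le n^{-2\alpha}.
$$

**Theorem 3.5 (Parametric Rate).** *Suppose in addition that Assumption 3.2(a) holds for all derivatives up to order $s$, that $S_1$ exists, and that $\|S_1\|_{L^4},\|S_\ell\|_{L^4}\le Kd^K$. Then with probability at least $0.99$, after relabeling,*
$$
\sum_{j=1}^k\operatorname{dist}(\hat\beta_j,\beta_j)^2\le C\,\frac{\sigma^2kd}{n}.
$$

**Remark.** Both families of examples satisfy the extra moment conditions. The root mean square error per index is $O(\sigma\sqrt{d/n})$. This has the same dependence on $d$ and $n$ as the leading statistical term that BFY obtain for Gaussian covariates from a good initial point. Unlike their bound, ours has no term that persists as $n\to\infty$.

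The next result shows that the score is out of reach at these sample sizes.

**Proposition 3.6 (The Score Cannot Be Learned).** *Fix $\ell$, and let $K$ be large enough in terms of $\ell$. For every $A'>0$ there is $c>0$ such that the following holds for all large $d$. For any estimator $\hat S$ based on $n\le d^{A'}$ copies of $X$, some smoothed design satisfying Assumption 3.1 has*
$$
\mathbb P\big(\|\hat S-(S_\ell)_{1,\dots,1}\|_{L^2}\ge c\big)\ge1/2 .
$$

## 4 Related Work

Score tensors were developed by Janzamin, Sedghi and Anandkumar (2015), who take the input density as given. Goldstein and Wei (2019) treat a single index with independent non-Gaussian covariates, with an error term that measures the departure from normality. Härdle and Stoker (1989) and Gao et al. (2019) estimate the score nonparametrically, which brings in the curse of dimensionality. Ge et al. (2019) allow unknown symmetric inputs, but need ReLU links and at least as many outputs as hidden units.

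Polynomial regression is a standard tool for non-Gaussian designs. Chandrasekaran et al. (2024) and Diakonikolas, Kane and Ma (2026) use polynomial approximation to learn functions of a few projections, but their running times are not polynomial in the number of projections. For Gaussian inputs, Diakonikolas et al. (2026) learn positive combinations of ReLUs in fully polynomial time. We know of no earlier polynomial-time consistent estimator for overcomplete models in which both the nonpolynomial links and a nonparametric design are unknown.

Several of our ingredients are borrowed. Alternating between average derivative estimates and index estimates goes back to Hristache et al. (2001), who use local smoothing in fixed dimension. The undersmoothed final step follows the series method of Newey (1994). Iterating a Poincaré-type inequality is familiar from higher-order concentration (Adamczak and Wolff, 2015). Random contraction under spectral constraints is due to Ma, Shi and Steurer (2016) and Schramm and Steurer (2017). Anandkumar, Ge and Janzamin (2014) remove the bias of power iteration by a joint local update.

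## 5 Discussion

Under Assumptions 3.1–3.3, knowledge of the covariate density is unnecessary for polynomial-time recovery. With more smoothness and moments, it is also unnecessary for the parametric rate.

Our results have four limitations. First, the constants $D$, $s$ and $A$ are very large, so the estimator is not yet practical. Second, we use a higher tensor order than BFY: their range $k=o(d^{3/2})$ corresponds to $\ell\ge9$ here. Third, we do not exploit sparsity. Fourth, discrete designs and densities with jumps have no score and are not covered. It would be interesting to know whether Theorem 3.4 extends to every isotropic log-concave design.

## Appendix A. Proofs of Main Results

### A.1 Preliminaries

We write $x\lesssim y$ for $x\le Cy$. For $t\ge m$, the Gram matrix of the $\beta_j^{\otimes t}$ is within $\kappa$ of the identity in Frobenius norm. In particular, $k\le d^m$.

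The constant $A$ is chosen last. We may therefore assume that every quantity of the form $C(d\sigma\log n)^C$ below is at most $n^\alpha$, and that $Q^{20}\le n^{2^{-\ell-2}}$. For lists with at most $2k$ elements, both feature maps of §2 then satisfy
$$
\dim\Phi\le Q,\qquad \|\nabla^t\Phi\|_{L^8}\le Q\quad(0\le t\le\ell+1). \tag{6}
$$
All convex programs can be solved to inverse-polynomial accuracy in polynomial time, and we absorb these errors without comment.

We use the following standard facts.

**(F1)** A Poincaré inequality implies exponential tails (Bobkov and Ledoux, 1997). Thus there is $a=a(K)>0$ with $\mathbb Ee^{8a|\langle u,X\rangle|}\lesssim1$ for $\|u\|\le1$. The same holds for $Z$ in case (b). It follows that $|\gamma_j|\le\sqrt K\|g_j(\langle\beta_j,\cdot\rangle)\|_{L^2}\le\Gamma$ for a constant $\Gamma\ge1$, which is the one used in Algorithm 1.

**(F2)** For vectors $y_j$ and $z_j$, we have $\|\sum_jy_j\otimes z_j\|^2\le\|\mathrm{Gram}(y)\|_{\rm op}\sum_j\|z_j\|^2$. For unit vectors, $\|u^{\otimes t}-v^{\otimes t}\|^2\le t\|u-v\|^2$.

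**(F3)** Suppose a matrix is within $\eta$ of $\lambda bw^\top$ in operator norm, where $b$ and $w$ are unit vectors. By Wedin's theorem, any of its top left singular vectors is within $C\eta/\lambda$ of $\pm b$.

**(F4)** For every $a>0$, polynomials are dense for the norm $\sup_ye^{-a|y|}|h(y)|$ among continuous $h$ with $e^{-a|y|}h(y)\to0$ at infinity. This is the classical solution of Bernstein's problem for this weight (see Lubinsky, 2007).

**(F5)** Let $F\in C^\ell$ have derivatives of polynomial growth. Solving for coefficients from the top degree downwards gives a polynomial $p$ of degree below $\ell$ with $\mathbb E\nabla^t(F-p)(X)=0$ for all $t<\ell$. Its coefficients are at most $Cd^C\max_{t<\ell}\|\mathbb E\nabla^tF(X)\|$. Applying the Poincaré inequality repeatedly to each entry gives
$$
\|\nabla^t(F-p)\|_{L^2}\le K^{(\ell-t)/2}\|\nabla^\ell F\|_{L^2},\qquad t<\ell .
$$

### A.2 Approximation Bounds

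Call a list of unit vectors *spread* if the Gram matrix of the $v_i^{\otimes2m}$ has operator norm at most $2^{4m+1}$.

Fix an optimal matching, write $v_j$ for the partner of $\beta_j$, and put $\delta_j=\operatorname{dist}(v_j,\beta_j)$. Replacing $\beta_j$ by $-\beta_j$ and reflecting $g_j$ preserves all assumptions, so we may take $\delta_j=\|v_j-\beta_j\|$. Terms involving $v_j$ are omitted when $j$ is unmatched.

**Lemma A.1.** *Let $v$ be spread and $t\ge\ell$. Let $a_j,a_j'$ be real numbers, with $a_j'=0$ for unmatched $j$. Then*
$$
\Big\|\sum_j\big(a_j\beta_j^{\otimes t}-a_j'v_j^{\otimes t}\big)\Big\|^2\lesssim\sum_j(a_j-a_j')^2+t\sum_ja_j'^2\delta_j^2 .
$$

*Proof.* Write the $j$-th term as
$$
(a_j-a_j')\beta_j^{\otimes t}
+a_j'\,\beta_j^{\otimes m}\otimes\big(\beta_j^{\otimes(t-m)}-v_j^{\otimes(t-m)}\big)
+a_j'\big(\beta_j^{\otimes m}-v_j^{\otimes m}\big)\otimes v_j^{\otimes(t-m)} .
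$$
Apply (F2) to the first two sums with $y_j=\beta_j^{\otimes m}$. Apply it to the third with $y_j=v_j^{\otimes2m}$, which is a factor because $t-m\ge2m$. ∎

**Lemma A.2.** *For every $\varepsilon\in(0,1)$ there is $D=D(\varepsilon,\ell,K)$ with the following property. For every spread list $v$, there is $\theta^\circ$ with $\|\theta^\circ\|\le Q$ and*
$$
\|f-\theta^{\circ\top}\Phi_v\|_{L^2}\le C\varepsilon\Delta(v)+Ck/M,
$$
*where $C$ does not depend on $\varepsilon$.*

*Proof.* We will write $g_j=p_j+r_j$, where $p_j$ is a polynomial whose degree and coefficients are bounded in terms of $\varepsilon,\ell,K$. Set
$$
R(x)=\sum_j\big[r_j(\langle\beta_j,x\rangle)-r_j(\langle v_j,x\rangle)\big].
$$
We claim that some polynomial $p$ of degree below $\ell$, with coefficients at most $Cd^C$, satisfies
$$
\|R-p\|_{L^2}\lesssim\varepsilon\Delta(v). \tag{7}
$$

*Case (a).* By the Arzelà–Ascoli theorem and the growth bound, the admissible functions $g^{(\ell+1)}$ form a totally bounded set for the norm in (F4). Approximate a finite net of this set by polynomials. Then integrate $\ell+1$ times, matching derivatives at zero. This gives $p_j$ with
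$$
|r_j^{(t)}(y)|\le\varepsilon e^{a|y|},\qquad 0\le t\le\ell+1.
$$
Put $a_j=r_j^{(\ell)}(\langle\beta_j,X\rangle)$ and $a_j'=r_j^{(\ell)}(\langle v_j,X\rangle)$. By (F1), both have second moment $O(\varepsilon^2)$. For matched $j$, the mean value theorem and Cauchy–Schwarz give $\mathbb E(a_j-a_j')^2\lesssim\varepsilon^2\delta_j^2$. Lemma A.1 yields $\|\nabla^\ell R\|_{L^2}\lesssim\varepsilon\Delta(v)$, and (7) follows from (F5).

*Case (b).* By Helly's theorem and dominated convergence, the admissible functions $g'$ form a totally bounded set in $L^4(e^{-a|y|/2}dy)$. Polynomials are dense in this space by (F4). Approximate a finite net and integrate with $r_j(0)=0$. By Hölder's inequality, we can make both $r_j$ and $r_j'$ have norm at most $\varepsilon$ in $L^4(e^{-a|y|}dy)$.

Let $\zeta\sim N(0,1)$. By (F1), the density of $\langle u,Z\rangle+\tau\zeta$ is at most $Ce^{-a|y|}$ whenever $\|u\|\le1$. Hence $r_j$ and $r_j'$, evaluated at any such variable, have $L^4$ norm $O(\varepsilon)$.

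For a function $F$, let $\bar F(z)=\mathbb EF(z+\tau G)$ and $F_t=\tau^t\nabla^t\bar F/\sqrt{t!}$. The Hermite expansion in $G$ gives $\|F\|_{L^2}^2=\sum_t\mathbb E\|F_t(Z)\|^2$. The map $p\mapsto\bar p$ is a unipotent bijection on polynomials of degree below $\ell$. Applying (F5) to $\bar R$ under the law of $Z$ therefore gives $p$ with
$$
\|R-p\|_{L^2}^2\lesssim\sum_{t\ge\ell}\mathbb E\|R_t(Z)\|^2 .
$$
We have $R_t(Z)=\sum_j(a_{jt}\beta_j^{\otimes t}-a_{jt}'v_j^{\otimes t})$. Here $a_{jt}$ and $a_{jt}'$ are the normalized Hermite coefficients in $\zeta$ of $r_j(\langle\beta_j,Z\rangle+\tau\zeta)$ and $r_j(\langle v_j,Z\rangle+\tau\zeta)$. For matched $j$, Parseval's identity gives
$$
\mathbb E\sum_t(a_{jt}-a_{jt}')^2=\mathbb E\big[r_j(\langle\beta_j,Z\rangle+\tau\zeta)-r_j(\langle v_j,Z\rangle+\tau\zeta)\big]^2\lesssim\varepsilon^2\delta_j^2 .
$$
The last bound follows by integrating $r_j'$ along the segment from $v_j$ to $\beta_j$ and using Cauchy–Schwarz. Also,
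$$
\mathbb E\sum_tt\,a_{jt}'^2=\tau^2\,\mathbb E\,r_j'(\langle v_j,X\rangle)^2\lesssim\varepsilon^2.
$$
For unmatched $j$, we have $\mathbb E\sum_ta_{jt}^2\lesssim\varepsilon^2$. Summing Lemma A.1 over $t\ge\ell$ proves (7).

*Conclusion.* Let $h_j(y)=\sum_{|t|\le M\log^2n}g_j(t/M)\phi(My-t)$. The bound on $g_j'$ and (F1) give $\|(g_j-h_j)(\langle v_j,\cdot\rangle)\|_{L^2}\lesssim1/M$. Define
$$
f^\circ(x)=p(x)+\sum_j\big[p_j(\langle\beta_j,x\rangle)-p_j(\langle v_j,x\rangle)+h_j(\langle v_j,x\rangle)\big].
$$
If $D$ exceeds $\ell$ and the degrees of the $p_j$, then $f^\circ=\theta^{\circ\top}\Phi_v$. The vector $\theta^\circ$ has at most $Mn^\alpha$ nonzero entries, each at most $n^\alpha$ in size, so $\|\theta^\circ\|\le Q$. Finally, $f-f^\circ=R-p+\sum_j(g_j-h_j)(\langle v_j,\cdot\rangle)$, which gives the stated bound. ∎

### A.3 The Regression Step

**Lemma A.3.** *Let $v$ be a fixed spread list with at most $2k$ elements, and take $D$ from Lemma A.2. With probability at least $1-3/Q^2$, the tensor (4) satisfies*
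$$
\|\hat T-T\|\le C\varepsilon\Delta(v)+Ck/M,
$$
*where $C$ does not depend on $\varepsilon$.*

*Proof.* The batch has size $n'\ge n/Q$. By (6), the empirical means of $\Phi_v\Phi_v^\top$, $Y\Phi_v$ and $\nabla^\ell\Phi_v$ each have root mean square error at most $Q^2/\sqrt{n'}$. By Chebyshev's inequality, all three errors are at most $Q^4/\sqrt n$ with the stated probability.

On this event, the fit $\hat f=\hat\theta^\top\Phi_v$ satisfies
$$
\|\hat f-f\|_{L^2}^2\le\|f^\circ-f\|_{L^2}^2+6Q^6/\sqrt n\le\|f^\circ-f\|_{L^2}^2+M^{-2}.
$$
By Definition 2.2,
$$
\hat T-T=(\mathbb P_n-\mathbb E)\nabla^\ell\hat f+\mathbb E[(\hat f-f)S_\ell].
$$
The first term has norm at most $Q^5/\sqrt n\le1/M$. The second has norm at most $\sqrt K\|\hat f-f\|_{L^2}$, by Assumption 3.1. Lemma A.2 completes the proof. ∎

### A.4 Global Decomposition

**Lemma A.4.** *Let $\rho$ be a sufficiently small constant. For every $\hat T$, with probability at least $1-1/n$, Algorithm 1 returns a spread list $v$ with*
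$$
\Delta(v)\le C\big(\|\hat T-T\|+\kappa\big).
$$

*Proof.* In this proof, a subscript $\rho$ marks the constants that depend on $\rho$.

*Step 1: an orthogonal reference tensor.* Replace the systems $\beta_j^{\otimes m}$ and $\operatorname{sign}(\gamma_j)\beta_j^{\otimes(\ell-2m)}$ by their polar factors. This gives orthonormal systems $b_j$ and $w_j$, each within $\kappa$ of the original in Frobenius norm. Put $\lambda_j=|\gamma_j|$ and $T_0=\sum_j\lambda_jb_j\otimes b_j\otimes w_j$. By (F2), $\|T-T_0\|\lesssim\kappa$.

The array $T_0$ lies in the convex set of step 1 of the algorithm. Hence $E=W-T_0$ satisfies
$$
\|E\|\lesssim e:=\|\hat T-T\|+\kappa,
$$
and its flattenings have operator norm at most $2\Gamma$. Let
$$
e_j^2=\|E(b_j,\cdot,\cdot)\|^2+\|E(\cdot,\cdot,w_j)\|^2,
$$
so that $\sum_je_j^2\lesssim e^2$. Call $j$ *good* if $e_j\le\rho^2$. At most $C_\rho e^2$ indices are bad.

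*Step 2: each good index has an attracting fixed point.* Let $j$ be good. For unit $h\perp b_j$, both $W(\cdot,h,w_j)$ and $W(b_j,h,\cdot)$ have norm at most $e_j$. Also $W(b_j,b_j,\cdot)=\lambda_jw_j+O(e_j)$.

So the cubic map $b\mapsto W(\cdot,b,W(b,b,\cdot))$ sends $b_j$ to $\lambda_j^2b_j+O(e_j)$, and its derivative at $b_j$ along the sphere is $O(e_j)$. Its second derivative on the unit ball is bounded by a constant. Therefore $\Psi$ is a $\tfrac12$-contraction of a spherical cap around $b_j$ into itself. The radius of the cap is a constant independent of $\rho$, and the fixed point $b_j^*$ satisfies $\|b_j^*-b_j\|\lesssim e_j$. Since $\Psi$ is odd, the same holds at $-b_j$.

*Step 3: each good index is found.* Write $z=\langle z,w_j\rangle w_j+z^\perp$. Then
$$
W(\cdot,\cdot,z)=\langle z,w_j\rangle\big(\lambda_jb_jb_j^\top+E(\cdot,\cdot,w_j)\big)+W(\cdot,\cdot,z^\perp).
$$
The last term is a Gaussian series $\sum_i\zeta_iW_i$ of symmetric matrices with $\|\sum_iW_i^2\|_{\rm op}\le\Gamma^2$. Its expected operator norm is at most $\Gamma\sqrt{2\log(2d^m)}$ (Tropp, 2012). Independently, $\langle z,w_j\rangle\ge\sqrt{\log d}/\rho$ with probability at least $d^{-C_\rho}$.

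By (F3), each run therefore starts within $C\rho$ of $\pm b_j$ with probability at least $n^{-1/2}$. With probability at least $1-1/n$, this happens in some run for every good $j$. Such a run ends within $O(e_j+1/n)$ of $\pm b_j$, with $\|\Psi(b)-b\|\le1/n$. The flattenings of $W$ are bounded, so $|\lambda-\lambda_j|$ and the residuals in (5) are $O(\rho^2+1/n)$. The resulting vector is kept.

*Step 4: separation.* For kept vectors $b$ and $b'$, put $x=\langle b,b'\rangle$ and $y=\langle w,w'\rangle$. Evaluating $W(b,\cdot,w')$ in two ways by (5) gives $\|\lambda yb-\lambda'xb'\|\le2\rho$. Hence
$$
\max(|x|,|y|)\sqrt{1-x^2}\lesssim\rho .
$$
Thus distinct selected vectors have $|y|\lesssim\rho$, while $|x|>1/2$ forces $\operatorname{dist}(b,b')\lesssim\rho$.

By maximality, each good $j$ has a selected representative within $C\rho$ of $\pm b_j$. This representative lies in the cap and satisfies $\|\Psi(b)-b\|\le1/n$, so it is within $2/n$ of $\pm b_j^*$.

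*Step 5: few other vectors are selected.* For each $j$, at most one selected vector has $\operatorname{dist}(b,b_j)\le1/4$. Let $J$ be the set of selected vectors farther than $1/4$ from every $\pm b_j$, and suppose that it is nonempty.

The matrix $T_0(b,\cdot,\cdot)$ has some $b_j$ as a top left singular vector. By (5), it is within $\rho+\|E(b,\cdot,\cdot)\|$ of $\lambda bw^\top$. So (F3) implies
$$
\|E(b,\cdot,\cdot)\|\gtrsim1\qquad(b\in J). \tag{8}
$$

Let $B_1$ and $B_2$ have columns $b$ and $b\otimes w$, respectively, for $b\in J$. Write $\|\cdot\|_{(4)}$ for the Schatten 4-norm. We have $\Psi(b)=W(\cdot,b,w)/\|W(\cdot,b,w)\|$, and the denominator is at least $W(b,b,w)=\lambda$. Since each $b$ is nearly fixed by $\Psi$,
$$
\|B_1\|_{(4)}\le2K\Gamma\|B_2\|_{(4)}+\sqrt{|J|}/n.
$$
On the other hand, Step 4 gives
$$
\|B_2\|_{(4)}^4=|J|+\sum_{b\ne b'}\langle b,b'\rangle^2\langle w,w'\rangle^2\le|J|+C\rho^2\|B_1\|_{(4)}^4 .
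$$
For small $\rho$, these two inequalities imply $\|B_1\|_{(4)}^4\lesssim|J|$.

Let $E_1$ be the first flattening of $E$. By (8) and Hölder's inequality for Schatten norms,
$$
|J|\lesssim\|E_1^\top B_1\|^2\le\|E_1\|_{\rm op}\|E\|\,\|B_1\|_{(4)}^2\lesssim e\sqrt{|J|}.
$$
Hence $|J|\lesssim e^2$. Counting also the vectors near bad indices, at most $C_\rho e^2$ selected vectors are not representatives of good indices.

*Step 6: the projection.* We first show that $\mathcal B$ is convex. The matrix $(\langle v_i,v_{i'}\rangle^{2m})$ has nonnegative entries. By the Perron–Frobenius theorem, its norm is the supremum over unit vectors $c\ge0$ of $\|U\|^2$, where $U=\sum_ic_iv_i^{\otimes2m}$. The second derivative of $\|U\|^2$ in a direction $(h_i)$ is
$$
2\|U'\|^2+4m(2m-1)\sum_{i,i'}c_ic_{i'}\langle v_i,v_{i'}\rangle^{2m-2}\langle h_i,v_{i'}\rangle^2\ge0 .
$$
So the norm is a convex function of the tuple.

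Form a comparison tuple by placing the appropriately signed $\beta_j$ at each good representative and zero elsewhere. This tuple lies in $\mathcal B$. By (F3) and Steps 1–5, the tuple produced in step 4 of the algorithm is within $C_\rho e$ of it. Projection onto $\mathcal B$ does not increase this distance.

Consequently, at most $C_\rho e^2$ representatives are discarded, and normalization at most doubles the errors of the others. Thus $\Delta(v)\le C_\rho e$. Normalization multiplies the Gram norm by at most $2^{4m}$, so the list is spread. ∎

### A.5 The Local Step

**Lemma A.5.** *Let $\hat T=\sum_j\bar\gamma_j\beta_j^{\otimes\ell}+E$, where $1/(2K)\le|\bar\gamma_j|\le2\Gamma$, and let $B$ have columns $\beta_j^{\otimes(\ell-1)}$. If $\Delta=\Delta(v)$ is below a small constant, then $v$ is spread, and one local step gives a list $v'$ with*
$$
\Delta(v')\le C(\kappa+\Delta+\|E\|)\Delta+C\|B^+E\| .
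$$

*Proof.* By (F2), for each $m\le t\le\ell$, the matrices with columns $v_j^{\otimes t}$ and $\beta_j^{\otimes t}$ differ by $O(\Delta)$ in Frobenius norm. Hence $v$ is spread, $V$ is well conditioned, and $\|V^+-B^+\|_{\rm op}\lesssim\Delta$.

Let $\Theta$ have rows $\bar\gamma_j\beta_j^\top$, and put $H=V^\top(B-V)$. Then
$$
V^+\hat T-\Theta=(V^\top V)^{-1}H\Theta+V^+E .
$$
The entries of $H$ are $H_{ij}=\langle v_i,\beta_j\rangle^{\ell-1}-\langle v_i,v_j\rangle^{\ell-1}$, so $|H_{jj}|\lesssim\delta_j^2$. Since $\ell-2\ge m$, for $i\ne j$ we have
$$
|H_{ij}|\le\ell\,\delta_j\eta_{ij},\qquad \eta_{ij}=\max\big(|\langle v_i,\beta_j\rangle|,|\langle v_i,v_j\rangle|\big)^m.
$$
The comparison at $t=m$ gives $\sum_{i\ne j}\eta_{ij}^2\lesssim(\kappa+\Delta)^2$. By Cauchy–Schwarz,
$$
\|H\Theta\|\le2\Gamma\sum_j\|H_{\cdot j}\|\lesssim(\kappa+\Delta)\Delta .
$$
Also $\|V^+E\|\le\|B^+E\|+C\Delta\|E\|$. Normalizing the rows multiplies their errors by at most $4K$. ∎

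### A.6 Proof of Theorem 3.4

Fix $\rho$ as in Lemma A.4. Then choose $\varepsilon$ and $\kappa$ small, then $D$, and finally $A$.

Each batch is independent of the current list, so Lemmas A.3 and A.4 apply conditionally. Their total failure probability is at most $2N(3/Q^2+1/n)\le n^{-\alpha}$.

Let $\Delta_t$ be the error after $t$ rounds. The empty list is spread and has $\Delta_0=\sqrt k$. In a global round,
$$
\Delta_{t+1}\le C\varepsilon\Delta_t+C\kappa+Ck/M\le\tfrac12\Delta_t+C'\kappa .
$$
Thus $\Delta_t\le\sqrt k$ throughout, so every list has at most $2k$ elements. After $N$ rounds, $\Delta_N\le3C'\kappa$.

In a local round, Lemmas A.3 and A.5 give
$$
\Delta_{t+1}\le C(\kappa+\Delta_t+\varepsilon)\Delta_t+Ck/M\le\tfrac12\Delta_t+Ck/M .
$$
Hence $\Delta_{2N}\le1/n+2Ck/M\le n^{-\alpha}$.

Every list has at most $n$ elements. Each step is either linear algebra or a convex program of polynomial size with an efficient separation oracle. The running time is therefore polynomial in $n$. ∎

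### A.7 Proof of Theorem 3.5

Condition on the first half of the data and on the event $\Delta(\tilde\beta)\le n^{-\alpha}$. Here $\mathbb P_n$ and the empirical norm $\|\cdot\|_n$ refer to the second half. The constants in $O_P$ depend only on $\ell$, $K$ and the confidence level.

*Step 1: approximation.* Let $q_{jt}$ be the Taylor polynomial of $g_j$ of degree $s-1$ at $t/M$. Define
$$
f^\circ(x)=\sum_j\sum_{|t|\le M\log^2n}\phi(M\langle\tilde\beta_j,x\rangle-t)\,q_{jt}(\langle\beta_j,x\rangle).
$$
Then $f^\circ=\theta^{\circ\top}\Phi$ with $\|\theta^\circ\|\le Q$. Wherever the term $(j,t)$ is nonzero,
$$
|\langle\beta_j,x\rangle-t/M|\le M^{-1}+|\langle\beta_j-\tilde\beta_j,x\rangle|.
$$
Taylor's theorem and (F1) give $\|f-f^\circ\|_{L^2}\le Ckn^{-\alpha s}\le1/n$.

*Step 2: the fit.* Let $\xi=Y-f(X)$, and let $\Pi$ be the ridge hat matrix. It depends only on the covariates, has rank at most $Q$, and satisfies $0\preceq\Pi\preceq I$.

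Write $\hat\theta=\theta_f+\theta_\xi$, where the two terms are the ridge solutions for the responses $f(X)$ and $\xi$. Comparison with $\theta^\circ$ gives
$$
\|\Pi f-f\|_n^2+\mu\|\theta_f\|^2\le\|f-f^\circ\|_n^2+\mu Q^2=O_P\big(1/(nQ^2)\big). \tag{9}
$$
The usual ridge variance bounds are $\mathbb E\|\theta_\xi\|^2\lesssim\sigma^2Q/(n\mu)$ and $\mathbb E\|\Pi\xi\|_n^2\lesssim\sigma^2Q/n$. Thus $\|\hat\theta\|=O_P(Q^3)$.

Put $F=\hat\theta^\top\Phi-f$. By (6), the empirical second moment matrix of $(\Phi,f)$ has error $O_P(Q^2/\sqrt n)$. Therefore
$$
\|F\|_{L^2}=O_P(Q^4n^{-1/4}),\qquad \|\nabla^tF\|_{L^8}=O_P(Q^4)\quad(t\le\ell+1).
$$

*Step 3: interpolation.* By Hölder's inequality,
$$
\|S_\ell F\|_{L^2}\le\|S_\ell\|_{L^4}\|F\|_{L^2}^{1/3}\|F\|_{L^8}^{2/3}=O_P(Q^5n^{-1/12}).
$$
For an entry $h$ of $\nabla^tF$ with $t<\ell$, the identity defining $S_1$ gives
$$
\mathbb E\|\nabla h\|^2=\mathbb E\big[h\big(\langle\nabla h,S_1\rangle-\operatorname{tr}\nabla^2h\big)\big].
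$$
Summing over entries yields $\|\nabla^{t+1}F\|_{L^2}^2\le O_P(Q^5)\|\nabla^tF\|_{L^2}$. By induction, $\|\nabla^\ell F\|_{L^2}=O_P(Q^5n^{-2^{-\ell-2}})$.

The function $U=\nabla^\ell F-S_\ell F$ lies in a fixed linear space of mean-zero functions, of dimension at most $Q+1$. Expanding in an orthonormal basis of this space and using Cauchy–Schwarz gives
$$
\|\mathbb P_nU\|\le O_P\big(\sqrt{Q/n}\big)\,\|U\|_{L^2}=O_P(n^{-1/2}).
$$

*Step 4: expansion of the tensor.* At the sample points, $F=\Pi\xi+(\Pi f-f)$. Hence
$$
\hat T=\sum_j\bar\gamma_j\beta_j^{\otimes\ell}+\Xi+\mathbb P_n[S_\ell\,(\Pi f-f)]+\mathbb P_nU,
$$
where $\bar\gamma_j=\mathbb P_ng_j^{(\ell)}(\langle\beta_j,X\rangle)$ and $\Xi=\mathbb P_n[S_\ell\,\Pi\xi]$. By Chebyshev's inequality, all $|\bar\gamma_j-\gamma_j|\le1/(2K)$ with probability $1-O(k/n)$. By (9) and Step 3, the last two terms have norm $O_P(n^{-1/2})$.

Let $U_0$ be a fixed tensor. Conditioning on the covariates and using $\|\Pi\|_{\rm op}\le1$,
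$$
\mathbb E\langle\Xi,U_0\rangle^2\lesssim\frac{\sigma^2}{n}\,\mathbb E\langle S_\ell,U_0\rangle^2\lesssim\frac{\sigma^2}{n}\|U_0\|^2 .
$$
Thus $\mathbb E\|\Xi\|^2\lesssim\sigma^2d^\ell/n$, which is small. The matrix $B^+\Xi$ consists of $kd$ linear functionals of $\Xi$, each of bounded norm, so $\mathbb E\|B^+\Xi\|^2\lesssim\sigma^2kd/n$.

On a single event of probability at least $0.99$, Lemma A.5 therefore shows that every local step satisfies
$$
\Delta(v')\le\tfrac12\Delta(v)+C\sigma\sqrt{kd/n}.
$$
The theorem follows after $N$ steps. ∎

### A.8 Proof of Proposition 3.6

Let $\omega(z)=(\cos z-e^{-1/2})/4$. For measurable $h:\mathbb R^{d-1}\to[-1,1]$, let $Z$ have density $1+\omega(z_1)h(z_2,\dots,z_d)$ with respect to $N(0,I)$. This density lies in $[1/2,3/2]$, so $Z$ has Poincaré constant at most $3$. Also $Z$ is centered, because $\omega$ is even with Gaussian mean zero. Hence $X=Z+G$ satisfies Assumption 3.1.

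With respect to $\nu=N(0,2I)$, the density of $X$ is $1+\bar\omega\bar h$. Here a bar denotes the average over $N(x/2,I/2)$. Let $\varphi$ be the density of $N(0,2)$, and write $s_h=(S_\ell)_{1,\dots,1}$ for this design. Direct calculation gives
$$
|s_h-s_{h'}|=\frac{|\chi(x_1)|\,|\bar h-\bar h'|}{(1+\bar\omega\bar h)(1+\bar\omega\bar h')},\qquad
\chi=\frac{(\varphi\bar\omega)^{(\ell)}-\varphi^{(\ell)}\bar\omega}{\varphi}.
$$
The function $\chi$ is nonzero, since its leading term is a nonzero multiple of $x_1^{\ell-1}\sin(x_1/2)$.

Fix an integer $t>A'$. Let $\Pi_t$ be the projection onto the Hermite polynomials of degree $t$, a space of dimension $n_t\asymp d^t$. Mehler's formula gives
$$
\|s_h-s_{h'}\|_{L^2(\nu)}\gtrsim2^{-t/2}\|\Pi_t(h-h')\|_{L^2(N(0,I))}.
$$

By hypercontractivity, every unit $q$ in this space has $\langle q,\Pi_t\operatorname{sign}q\rangle=\mathbb E|q|\ge c_t$, for some $c_t>0$. Take a maximal $(c_t/2)$-separated subset of $\{\Pi_th\}$. The caps $\{q:\langle q,u\rangle\ge c_t/2\}$ around its elements $u$ cover the unit sphere. Each cap has measure at most $e^{-n_tc_t^2/8}$, so the subset has at least $e^{n_tc_t^2/8}$ elements.

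The corresponding scores are separated by a constant in $L^2(\nu)$, and this norm is equivalent to the $L^2$ norm of each design. The Kullback–Leibler divergence between any two sample laws is at most $n\log3=o(n_t)$. Fano's inequality completes the proof. ∎

## References

- Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*.
- Anandkumar, A., Ge, R. and Janzamin, M. (2014). Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180.
- Balasubramanian, K., Fan, J. and Yang, Z. (2018). Tensor methods for additive index models under discordance and heterogeneity. arXiv:1807.06693.
- Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*.
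- Chandrasekaran, G., Klivans, A., Kontonis, V., Meka, R. and Stavropoulos, K. (2024). Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*.
- Diakonikolas, I., Diakonikolas, J., Wang, P. and Zarifis, N. (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- Diakonikolas, I., Kane, D. M. and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
- Gao, W., Makkuva, A. V., Oh, S. and Viswanath, P. (2019). Learning one-hidden-layer neural networks under general input distributions. *AISTATS*.
- Ge, R., Kuditipudi, R., Li, Z. and Wang, X. (2019). Learning two-layer neural networks with symmetric inputs. *ICLR*.
- Goldstein, L. and Wei, X. (2019). Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Inf. Inference*.
- Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.*
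- Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.*
- Janzamin, M., Sedghi, H. and Anandkumar, A. (2015). Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.
- Lubinsky, D. S. (2007). A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory*.
- Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*.
- Schramm, T. and Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. *COLT*.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
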